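# ON THE RATES AT WHICH THE RAYLEIGH QUOTIENTS OF A GRADIENT PROCESS CAN REACH BOTH ENDS OF A SPECTRUM OF JACOBI TYPE

Claude

*Autonomous unpublished manuscript*

**1.** This note concerns the equation

$$Ay=b \tag{1}$$

in a real Hilbert space. The operator $A$ is bounded and self-adjoint, and its spectrum has least point $m\ge0$ and greatest point $M>m$. A *gradient process* is a sequence

$$y_{k+1}=y_k-\alpha_kx_k,\qquad x_k=Ay_k-b, \tag{2}$$

with nonzero real steps $\alpha_k$, which may depend on $A$, $b$ and $y_0$ in any way. Put

$$\mu_k=\frac{(Ax_k,x_k)}{(x_k,x_k)},\qquad \gamma_k=\frac{(A\Delta_k,\Delta_k)}{(\Delta_k,\Delta_k)},\qquad \Delta_k=Ax_k-\mu_kx_k. \tag{3}$$

G. A. Bessmertnykh [1], building on M. A. Krasnosel'skii [2] and B. P. Pugachev [3], showed that the steps $\alpha_k=2/(\gamma_k+2\mu_k)$ solve (1) and also give $\mu_k\to m$, provided $x_0$ has spectral mass near $m$. He announced that $\gamma_k\to M$ under further conditions, which he did not state. He gave no rate for either limit.

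We determine how fast the two limits can be approached together, over all choices of steps, for a class of continuous spectra. Throughout, the spectral measure of $x_0$ in the variable $t=(\lambda-m)/(M-m)$ is assumed to be $W(t)\,dt$, where

$$W(t)\asymp t^p(1-t)^q\quad(0<t<1),\qquad p,q>-1. \tag{4}$$

For example, the second-difference operator on $\ell^2(\mathbb N)$, with $b=(1,0,\dots)$ and $y_0=0$, has $p=q=1/2$.

Under (4), the residuals of a general Krylov method can make both errors $O(k^{-2})$. We show that gradient processes are slower by a power of $k$, and we find all the attainable exponents. For $m=0$, Bessmertnykh's process turns out to be optimal in order.

**2.** The main result is the following.

**Theorem 1.** *Assume (4), and let $\xi,\eta>0$. A gradient process with*

$$\mu_k-m=O(k^{-\xi}),\qquad M-\gamma_k=O(k^{-\eta}) \tag{5}$$

*exists if and only if*

$$\eta\le1,\qquad 3\xi+\eta\le4.$$

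*Moreover, for every gradient process with $\mu_k\to m$ and $\gamma_k\to M$:*

*(a) $M-\gamma_k$ is not $o(1/k)$;*

*(b) if $M-\gamma_k=O(k^{-\eta})$ with $0\le\eta\le1$, then $\mu_k-m$ is not $o(k^{-(4-\eta)/3})$.*

Thus merely requiring $\gamma_k\to M$ limits the exponent of $\mu_k-m$ to $4/3$. Without that requirement every exponent below $2$ is attainable (item 7).

Concentration of the residual at the two ends of the spectrum is known for particular rules. See L. Pronzato, H. P. Wynn and A. A. Zhigljavsky [4] for steepest descent and its relatives, and Y.-H. Dai and X. Q. Yang [5] for a rule that yields both extreme eigenvectors of a matrix. I know of no earlier lower bound for (3) that holds for arbitrary steps and exceeds the Krylov order $k^{-2}$.

The proof occupies items 2–4. The letters $c,C$ denote positive constants independent of $k$. The normalized spectral measure $\nu_k$ of $x_k$ is proportional to $P_k^2W\,dt$, where

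$$P_k(t)=\prod_{i<k}(t-z_i),\qquad z_i=\frac{\alpha_i^{-1}-m}{M-m}.$$

We call the $z_i$ *shifts*. When none of them is zero we write $R_k=P_k/P_k(0)$. The monic orthogonal polynomials of $\nu_k$ satisfy

$$\pi_j=(t-a_j)\pi_{j-1}-\beta_{j-1}^2\pi_{j-2},\qquad N_j:=\int\pi_j^2\,d\nu_k=\beta_1^2\cdots\beta_j^2,$$

where $\beta_0=0$ and the index $k$ is suppressed. The probability measure $\pi_{j-1}^2\nu_k/N_{j-1}$ has mean $a_j$ and variance $\beta_{j-1}^2+\beta_j^2$. The two errors to be studied are

$$u_k=\frac{\mu_k-m}{M-m}=a_1,\qquad v_k=\frac{M-\gamma_k}{M-m}=1-a_2.$$

A probability measure on $[0,1]$ with mean $a$ has variance at most $a(1-a)$. Hence

$$\beta_1^2\le u_k,\qquad \beta_1^2+\beta_2^2\le v_k. \tag{6}$$

We use three classical inequalities. Let $Q\ne0$ be a real polynomial of degree at most $n$, where $n\ge2$. Put $\|Q\|=\max_{[0,1]}|Q|$ and $\varphi=t(1-t)$. Then

$$\int\varphi Q'^2W\le n(n+p+q+1)\int Q^2W\qquad\text{if }W=t^p(1-t)^q, \tag{7}$$

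$$|Q(t)|\le\|Q\|\,e^{2n\sqrt{|t|}}\qquad(t\in\mathbb C), \tag{8}$$

$$\|Q\|^2\le n^C\int Q^2W. \tag{9}$$

Inequality (7) follows from the differential equation of the Jacobi polynomials. Inequality (8) follows from Bernstein's bound $|Q(t)|\le\|Q\|e^{ng}$, where $\cosh g=|t|+|1-t|$. For (9), Markov's inequality gives $|Q|\ge\|Q\|/2$ on an interval of length $1/(4n^2)$. The same argument proves (9) when $W$ is multiplied by a fixed nonzero polynomial that is nonnegative on $[0,1]$.

In the next two lemmas, $\omega$ is the probability measure proportional to $Q^2W\,dt$. Its mean is $\theta$, its standard deviation is $\sigma$, and we assume $\theta\le1/2$. The constants depend only on $W$. The first lemma is an uncertainty principle of the kind studied by M. Rösler and M. Voit [6]. The second is related to T. Erdélyi's Markov inequalities for polynomials without zeros near the endpoints [7].

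**Lemma 1.** *We have $\theta\ge cn^{-2}$ and $\sigma\ge c\sqrt\theta/n$.*

*Proof.* Put $\tau=\int\varphi\,d\omega$, so that $\tau\le\theta$. First let $W=t^p(1-t)^q$. Then $(\varphi W)'=(p+1-(p+q+2)t)W$. Integrate the derivatives of $\varphi WQ^2$ and of $(t-\theta)\varphi WQ^2$ over $[0,1]$. Apply the Cauchy–Schwarz inequality and (7), with weight $W$ in the first case and $\varphi W$ in the second. This gives

$$1\le Cn\sqrt\theta,\qquad \tau\le C\sigma(1+n\sqrt\tau).$$

Passing to a comparable weight changes $\theta$, $\tau$ and $\sigma^2=\min_x\int(t-x)^2d\omega$ by bounded factors. So both inequalities hold under (4).

If $\sigma^2\ge\theta/4$, we are done. Otherwise $\tau=\theta(1-\theta)-\sigma^2\ge\theta/4\ge cn^{-2}$, and the second inequality gives $\sigma\ge c\sqrt\tau/n$. ∎

**Lemma 2.** *Suppose $Q$ has no zeros in the disc $|t|<\varepsilon$, where $\varepsilon\le1$. Put $L=n/\sqrt\varepsilon+(\log n)/\varepsilon$. Then $\min(\theta,\sigma)\ge c/L$. If $\theta\le\varepsilon/8$, then also $|Q'/Q|\le CL$ on $[0,\varepsilon/2]$.*

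*Proof.* For $\theta>\varepsilon/8$ use Lemma 1. Let $\theta\le\varepsilon/8$. Then $\omega([0,\varepsilon/4])\ge1/2$, so by (9) some $t_0\in[0,\varepsilon/4]$ has $|Q(t_0)|\ge n^{-C}\|Q\|$. By (8), the function

$$\Phi=\log\|Q\|+2n\sqrt\varepsilon-\log|Q|$$

is nonnegative and harmonic in the disc, and $\Phi(t_0)\le C\varepsilon L$. Harnack's inequality gives $|Q'/Q|=|\nabla\Phi|\le CL$ for $|t|\le\varepsilon/2$.

Put $l=1/(8L)$, so that $l\le\varepsilon/4$. For $t_1\in[0,\varepsilon/4]$, the function $Q^2$ varies by a bounded factor on $[t_1,t_1+l]$, and $W\asymp t^p$ there. Hence

$$\omega([t_1,t_1+xl])\le Cx^{\min(1,p+1)}\qquad(0<x\le1).$$

Fix $x$ so that the right side is at most $1/4$. Then at least a quarter of the mass of $\omega$ lies at distance at least $xl/2$ from any given point. Apply this to the points $0$ and $\theta$. ∎

**3.** We prove the lower bound for any number $r$ of spectral points sought at once.

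The Jacobi matrix of $\nu_{k+1}$ arises from that of $\nu_k$ by a QR step with shift $z_k$ [8]. The next theorem therefore also limits every real shift strategy for the infinite QR algorithm on these matrices. The unshifted algorithm was studied by P. Deift, L. C. Li and C. Tomei [9], and by M. J. Colbrook and A. C. Hansen [10], who obtained rates under spectral separation.

**Theorem 2.** *Assume (4). Let $r\ge2$, and let $K$ be an infinite set of indices in which neighbours differ by at most $r-1$. Suppose that, as $k\to\infty$ in $K$,*

$$a_j\to d_j,\qquad \beta_j\to0,\qquad \beta_j=O(k^{-e_j})\qquad(1\le j\le r),$$

*where $d_1=0,d_2,\dots,d_r$ are distinct and $e_j\ge0$. Then*

$$e:=e_1+\dots+e_r\le1.$$

*If $e>0$ and $u_k=o(k^{2e-2})$ along $K$, which is automatic for $e=1$, then for all large $k\in K$*

$$\min(u_k,\ \beta_1\cdots\beta_r)\ge ck^{e-2}. \tag{10}$$

*Proof.* It suffices to prove (10) for $0<e\le1$. Indeed, if $e>1$, we may decrease the $e_j$ until their sum is $1$, and (10) then contradicts the original bounds. Below, $k\in K$ is large.

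Choose $\delta>0$ with $|d_i-d_j|>4\delta$ for $i\ne j$, and put $U_j=[d_j-\delta,d_j+\delta]\cap[0,1]$. The recurrence gives $\pi_j\to\prod_{i\le j}(t-d_i)$ for $j\le r$. Thus $|\pi_{j-1}|\asymp1$ on $U_j$. The measure $\pi_{j-1}^2\nu_k/N_{j-1}$ concentrates at $d_j$, so

$$\nu_k(U_j)\asymp N_{j-1}\qquad(1\le j\le r). \tag{11}$$

Let $\theta_k$ be the least zero of $\pi_r$. It is the least eigenvalue of the leading $r\times r$ Jacobi matrix, so $0<\theta_k\le u_k$. Put $\psi=\pi_r/(t-\theta_k)$, and let $\omega_k$ be the probability measure proportional to $\psi^2\nu_k$. We have $|\psi|\asymp1$ on $U_1$ and $\int\psi^2d\nu_k\asymp1$. Since $\pi_r$ is orthogonal to $\psi$, the mean of $\omega_k$ is $\theta_k$. Its variance $\sigma_k^2$ satisfies

$$\sigma_k^2\asymp N_r,\qquad \int_{U_1}(t-\theta_k)^2d\nu_k\le C\sigma_k^2. \tag{12}$$

We first show that a shift very close to $0$ would move too much mass away from $U_1$. Let $k'$ be the successor of $k$ in $K$, and put

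$$G(t)=\prod_{k\le i<k'}\frac{t-z_i}{1+|z_i|}.$$

Each factor has modulus at most $1$ on $[0,1]$. Suppose $G$ has a zero $z$ with $|z|\le\delta$. Since $G$ has at most $r-1$ zeros, there is $j\ge2$ such that none of them lies within $2\delta$ of $d_j$. Then $|G|\ge c$ on $U_j$, while $|G|\le|t-z|$ on $U_1$. By (11) and (12),

$$N_{j-1}(k')\asymp\frac{\int_{U_j}G^2d\nu_k}{\int_{U_1}G^2d\nu_k}\ge\frac{cN_{j-1}(k)}{(z-\theta_k)^2+\sigma_k^2}.$$

The hypotheses give

$$N_{j-1}(k')\le Ck^{-2(e_1+\dots+e_{j-1})},\qquad N_{j-1}(k)=\frac{N_r(k)}{\beta_j^2\cdots\beta_r^2}\ge c\sigma_k^2k^{2(e_j+\dots+e_r)}.$$

Hence $(z-\theta_k)^2+\sigma_k^2\ge ck^{2e}\sigma_k^2$. Since $e>0$, it follows that $|z-\theta_k|\ge ck^e\sigma_k$.

Lemma 1, with $Q=\psi P_k$, gives $k^e\sigma_k\ge ck^{e-1}\sqrt{\theta_k}$. Since $\sqrt{\theta_k}=o(k^{e-1})$, we get $\theta_k=o(k^e\sigma_k)$. Therefore

$$|z_i|\ge\min(\delta,\ ck^e\sigma_k)\qquad(k\le i<k'). \tag{13}$$

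In particular, only finitely many shifts vanish. We absorb their factors into $W$, which only changes $p$.

Let $\varepsilon_k$ be the least of $\delta$ and the nonzero numbers $|z_i|$, $i<k$. The zeros of $\psi$ lie outside the disc $|t|<\delta$, so Lemma 2 gives

$$\min(\theta_k,\sigma_k)\ge c\min\left(\frac{\sqrt{\varepsilon_k}}{k},\ \frac{\varepsilon_k}{\log k}\right). \tag{14}$$

Insert this into (13). Since $k^e/\log k\to\infty$,

$$\varepsilon_{k'}\ge\min(\varepsilon_k,\ ck^{e-1}\sqrt{\varepsilon_k})\ge\min(\varepsilon_k,\ c^2k^{2e-2}).$$

As $e\le1$, induction along $K$ gives

$$\varepsilon_k\ge ck^{2e-2}. \tag{15}$$

Now (14) yields $\min(\theta_k,\sigma_k)\ge ck^{e-2}$, which implies (10). ∎

The scheme of the last paragraph has a precedent in the work of C.-E. Tsai, I. Fatkhullin, L. Zhang and N. He [11]. They bound the sum of the steps by means of the longest step, and then bound the longest step. They obtain a limit of $4/3$ on the exponent of predetermined positive schedules for smooth convex functions, later strengthened in [12]. Their control of a long step uses nonquadratic functions chosen against the schedule. Here it comes from (13), which holds for one linear equation fixed in advance and for arbitrary real steps.

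We can now prove the negative part of Theorem 1. Take $r=2$, let $K$ contain all indices, and use (6).

If $v_k=o(1/k)$, take $e_1=e_2=1/2$. Then (10) gives $c/k\le\beta_1\beta_2\le v_k$, a contradiction. This proves (a).

For (b), put $\xi=(4-\eta)/3$ and suppose $u_k=o(k^{-\xi})$. Take $e_1=\xi/2$ and $e_2=\eta/2$. Then $e=2-\xi\in[2/3,1]$ and $u_k=o(k^{2e-2})$. So (10) gives $u_k\ge ck^{-\xi}$, again a contradiction.

Together, (a) and (b) show that the conditions $\eta\le1$ and $3\xi+\eta\le4$ are necessary.

**4.** For sufficiency we need to compute $u_k$ and $v_k$ when $\nu_k$ has a peak of width $h$ at each end.

**Lemma 3.** *Let $h=h_k\to0$, $\Lambda=\Lambda_k>0$ and $w=\Lambda^2h^{q-p}$. Suppose $\nu_k$ is proportional to $f\,dt$, where*

$$f(t)\ge ct^p,\qquad f(1-t)\ge c\Lambda^2t^q\qquad(0<t\le ch), \tag{16}$$

$$\int_0^{1/2}t^if(t)\,dt\le Ch^{p+1+i},\qquad \int_0^{1/2}t^if(1-t)\,dt\le C\Lambda^2h^{q+1+i}\qquad(i=0,1,2). \tag{17}$$

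*Then $\nu_k([\frac12,1])/\nu_k([0,\frac12])\asymp w$. If $w\to0$, then*

$$u_k=s+g,\qquad v_k=g+D/g,\qquad\text{where}\quad s\asymp h,\quad g\asymp w+h^2,\quad D\asymp h^2+wh. \tag{18}$$

*In that case $u_k=O(h+w)$ and $v_k=O(h+w+h^2/w)$.*

*Proof.* The ratio of the masses is immediate from (16) and (17). Let $s$ and $D$ be the mean and variance of $(1-t)\nu_k/(1-u_k)$, and put $g=\beta_1^2/(1-u_k)$. Direct computation gives $s=u_k-g$ and

$$\beta_1^2v_k=\int(t-u_k)^2(1-t)\,d\nu_k=(1-u_k)(D+g^2).$$

These are the two identities in (18).

Let $w\to0$. The left half of $\nu_k$ has mass $\asymp1$, first moment $\asymp h$ and second moment $O(h^2)$. By (16), its second moment about any point is at least $ch^2$. The same holds after multiplication by $1-t$. The right half has mass $\asymp w$, which becomes $\asymp wh$ after that multiplication. The orders of $s$, $g$ and $D$ follow. ∎

It suffices to construct a process with $0<\eta\le1$ and $\xi=(4-\eta)/3$. Write $\rho=\min(t,1-t)$, and let $T_n$ be the Chebyshev polynomial. For a power of two $n\ge2$, put

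$$B_n(t)=\frac{T_n(X)}{\cosh1},\qquad X=(1-2t)\cosh\frac1n.$$

This polynomial is symmetric under $t\mapsto1-t$. We have $|X|\le1$ exactly when $\rho\ge\rho_n$, where $\rho_n\asymp n^{-2}$. On $[0,\rho_n]$ the function $B_n$ is convex and decreases from $1$ to $1/\cosh1$, and $|B_n'(0)|\le Cn^2$. Hence

$$|B_n|\le e^{-c\min(n^2\rho,1)}\ \text{ on }[0,1],\qquad B_n\ge1-Cn^2\rho\ \text{ for }\rho\le\rho_n. \tag{19}$$

We order the zeros of $B_n$ by the splitting device of V. I. Lebedev and S. A. Finogenov [13]. Starting from $T_n=T_n-\cos(\pi/2)$, apply repeatedly the identity

$$T_{2l}-\cos\phi=2\left(T_l-\cos\tfrac\phi2\right)\left(T_l+\cos\tfrac\phi2\right),$$

always listing all zeros of one factor before those of the other. The last splitting produces consecutive pairs $z,1-z$, with the smaller listed first. Call the resulting list a *block*.

Consider the product of the factors $1-t/z$ over an initial set of complete pairs of a block. It is a product of at most $\log_2n$ quotients

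$$\frac{T_l(X)-\cos\phi}{\cosh(l/n)-\cos\phi},\qquad l\ge2.$$

For $\rho\ge\rho_n$ each quotient has modulus at most $n^2$, so the product has modulus at most $n^{2\log_2n}$. For $\rho\le\rho_n$ each pair contributes $1-\varphi(t)/\varphi(z)\in(0,1]$, so the product lies between $B_n$ and $1$.

The process consists of stages $j=1,2,\dots$. Stage $j$ uses one shift $z_*$ and then $2^j/n_j$ blocks of length $n_j$. Here $z_*\in(0,1)$ and

$$n_j=2^{1+\lfloor(\xi-1)j\rfloor},\qquad \left(\frac{1-z_*}{z_*}\right)^2=2^\chi,\qquad \chi=\eta-\xi(2+p-q).$$

Suppose the last of the first $k$ steps belongs to a late stage $j$. Then $k\asymp2^j$ and $n:=n_j\asymp k^{\xi-1}$. Put $h=k^{-\xi}$, so that $h\asymp1/(kn)$. We have

$$R_k(t)=(1-t/z_*)^j\,\Pi(t)\,G(t).$$

Here $\Pi$ is the symmetric product over all complete pairs. The factor $G$ is either $1$ or $1-t/z$ with $\rho_n<z\le1/2$.

Stage $j-1$ contains $\asymp k/n$ blocks, and $\sum_{i\le j}2^in_i\le C/h$. So (19) and the bounds for an incomplete block give

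$$\Pi\ge\tfrac12\ \ (\rho\le ch),\qquad |\Pi|\le e^{-c\rho/h}\ \ (\rho\le\rho_n),\qquad |\Pi|\le n^{2\log_2n}e^{-ck/n}\ \ (\rho\ge\rho_n).$$

The last bound is smaller than every power of $k$. The other two factors of $R_k$ are at most $k^C$ in modulus, so the region $\rho\ge\rho_n$ is negligible.

Now compare those two factors with their values at the nearer endpoint. For $\rho\le\rho_n$ the ratio is at most $Ce^{Cj\rho}$ in modulus, and for $\rho\le ch$ it is at least $c$. Since $j=o(1/h)$, the density $f=R_k^2W$ satisfies (16) and (17) with

$$\Lambda^2=R_k(1)^2=2^{j\chi}G(1)^2.$$

Since $1\le|G(1)|\le Cn^2$,

$$ck^{\eta-2\xi}\le w\le Cn^4k^{\eta-2\xi}\le Ck^{-\xi}.$$

The last inequality uses $3\xi+\eta=4$. Lemma 3 now gives $u_k=O(k^{-\xi})$ and $v_k=O(k^{-\eta})$. This completes the proof of Theorem 1. ∎

**5.** We turn to the quality of $y_k$ as an approximate solution. For $m=0$ we measure it, as in [1], by the functional $F(y)=(Ay,y)-2(b,y)$. In that case $F$ is bounded below exactly when $p>0$.

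**Theorem 3.** *Assume (4), and let $0<\eta\le1$ and $3\xi+\eta=4$.*

*(a) If $m=0$ and $p>0$, every gradient process satisfying (5) has*

$$F(y_k)-\inf F\ge ck^{-p\xi}$$

*for all large $k$. The process of item 4 attains this order.*

*(b) If $m>0$, the process of item 4 converges geometrically to the solution $y^*$. For $\eta<1$ it satisfies*

$$\limsup_{k\to\infty}\|y_k-y^*\|^{1/k}\le q_0:=\frac{\sqrt M-\sqrt m}{\sqrt M+\sqrt m}.$$

For comparison, conjugate gradients attain the order $k^{-2p}$ in case (a); see M. Velikanov and D. Yarotsky [14].

*Proof.* For $m=0$ no shift vanishes, and

$$F(y_k)-\inf F=\frac1M\int_0^1t^{-1}R_k^2W\,dt. \tag{20}$$

The proof of Theorem 2 applies with $e=2-\xi$. By (15), $\theta_k=o(\varepsilon_k)$. The second assertion of Lemma 2, with $Q=\psi P_k$, then gives $|R_k|\ge c$ on $[0,k^{-\xi}]$. This proves the lower bound. For the process of item 4, the estimates there make (20) $O(h^p+wh^{p+1})=O(k^{-p\xi})$.

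For $m>0$ put $t_0=-m/(M-m)$. By (17),

$$\|x_k\|^2=R_k(t_0)^{-2}\int R_k^2W\le CR_k(t_0)^{-2}.$$

All shifts lie in $(0,1)$, so each factor of $R_k(t_0)$ is at least $M/(M-m)$. A complete block contributes $B_n(t_0)\ge q_0^{-n}/4$. If $\eta<1$, then $n_j\to\infty$, and all but $o(k)$ of the first $k$ steps lie in complete blocks. Since $\|y_k-y^*\|\le\|x_k\|/m$, this proves (b). ∎

**6.** The steps of item 4 use $m$, $M$, $p$ and $q$; their purpose is to show that the lower bounds are exact. For $m=0$, the corner $\xi=\eta=1$ is reached by the first process of [1], which uses no such information.

**Theorem 4.** *Assume (4), and let $m=0$ and $\alpha_k=2/(\gamma_k+2\mu_k)$. Then*

$$\mu_k\asymp1/k,\qquad M-\gamma_k\asymp1/k,\qquad F(y_k)-\inf F\asymp k^{-p}\quad(\text{the last for }p>0).$$

*For every gradient process on the same problem with $\mu_k\to0$ and $M-\gamma_k=O(1/k)$, each of these errors is at least a constant multiple of the stated order for all large $k$.*

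*Proof.* The last assertion follows from (6), (10) and the proof of Theorem 3(a), with $e_1=e_2=1/2$.

For the given process the shifts are

$$z_k=u_k+\tfrac12a_2=\tfrac12+u_k-\tfrac12v_k.$$

We first show that $z_k\to1/2$. If a probability measure with coefficients $a_1,a_2,\beta_1$ is multiplied by $(t-z)^2$, its mass and mean become

$$Z=(z-a_1)^2+\beta_1^2,\qquad a_1+\frac{\beta_1^2}{Z}(a_1+a_2-2z). \tag{21}$$

For $\nu_k$ this gives $u_{k+1}=u_k(z_k-u_k)^2/Z\le u_k$. It follows that

$$\int tR_k^2W=\prod_{i<k}\left(1-\frac{u_i}{z_i}\right)^2\int tW.$$

The left side is at least $k^{-C}$, by (9) and $R_k(0)=1$. Since $u_i<z_i\le3/2$,

$$\sum_{i<k}u_i\le C\log k,\qquad u_k\le\frac{C\log k}{k}. \tag{22}$$

Choose $k_0$ with $u_{k_0}\le1/8$, and write $R_k=R_{k_0}S_k$. The integral above is bounded, so (9) with the weight $tR_{k_0}^2W$ gives $|S_k(1)|\le k^C$. The derivative of $\log((1-z)/z)$ is at most $-4$ on $(0,1)$. Hence

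$$\log|S_k(1)|=\sum_{k_0\le i<k}\log\frac{1-z_i}{z_i}\ge\sum_{k_0\le i<k}(2v_i-Cu_i).$$

Together with (22), this yields

$$\sum_{i<k}v_i\le C\log k. \tag{23}$$

Next apply (21) to the measure $(t-u_k)^2\nu_k/\beta_1^2$. Its mean is $a_2$ and its second diagonal coefficient is nonnegative. So the mean $\hat a$ of the normalized measure $(t-u_k)^2\nu_{k+1}$ is at least $a_2-2u_k$. On the other hand, let primes refer to the index $k+1$, and put $d=u_k-u_{k+1}\ge0$. Then

$$\hat a=\frac{\beta_1'^2a_2'-2d\beta_1'^2+d^2u_{k+1}}{\beta_1'^2+d^2}\le a_2'+u_k.$$

Thus $v_{k+1}\le v_k+3u_k$. By (23), some $i\in[k-\sqrt k,k]$ has $v_i\le Ck^{-1/2}\log k$. By (22), a bound of the same form then holds for $v_k$. So $v_k\to0$ and $z_k\to1/2$.

Increase $k_0$ so that $|z_i-1/2|\le1/20$ for $i\ge k_0$. Then $|1-t/z_i|$, divided by its value at the nearer endpoint, is at most $e^{-c\rho}$ on $[0,1]$ and at least $e^{-C\rho}$ for $\rho\le1/4$. If $R_{k_0}$ vanishes at $1$, add twice the order of that zero to $q$. Now $f=R_k^2W$ satisfies (16) and (17) with $h=1/k$ and $\Lambda=|S_k(1)|$.

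Since $u_k\to0$, Lemma 3 gives $w\to0$. Since $v_k\to0$, (18) gives $h^2=o(w)$, and so $g\asymp w$. Put $Y_k=kw$. By (18), $2z_k-1=2s+g-D/g$, whence

$$cY_k-C-\frac{C}{Y_k}\le k(2z_k-1)\le C+CY_k-\frac{c}{Y_k}.$$

The definition of $w$ gives

$$\log\frac{Y_{k+1}}{Y_k}=2\log\frac{1-z_k}{z_k}+O(1/k)=-(4+o(1))(2z_k-1)+O(1/k).$$

Hence there is $Y^*>1$ such that, for large $k$, the sequence decreases whenever $Y_k>Y^*$ and increases whenever $Y_k<1/Y^*$. Also $Y_{k+1}/Y_k\to1$. Therefore $Y_k\asymp1$, that is, $w\asymp1/k$. The three orders follow from (18) and (20). ∎

**7.** We finish by showing which hypotheses matter and that the bound $e\le1$ is exact.

*Both limits, and all indices, are needed.* The estimates for $R_k$ in item 4 hold for every $\xi\in[1,2)$ and every real $\chi$. For very negative $\chi$ they give $\mu_k-m=O(k^{-\xi})$, with no condition on $\gamma_k$. If instead $\chi$ is chosen so that $w\asymp h$ when $G=1$, both errors are $O(k^{-\xi})$ along a set of indices with gaps at most $2$. So for $r=2$ the condition on $K$ in Theorem 2 cannot be relaxed. The theorems concern the quotients (3) themselves, and do not bound Ritz values computed from several vectors.

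*The form (2) is needed.* A general Krylov method may use, at index $k$, any residual polynomial of degree at most $k$. Fix a large even $l$, and put $n=\lfloor k/l\rfloor$ and

$$V(\sin^2\phi)=\left(\frac{\sin n\phi}{n\sin\phi}\right)^{2l}.$$

The polynomial $V$ has degree at most $k$. It satisfies $0\le V(t)\le\min(1,(n^2t)^{-l})$ on $[0,1]$, and $V\ge c$ on $[0,n^{-2}]$. The polynomial $P=V(t)+n^{q-p-1}V(1-t)$ is positive for $t\le0$, so it can be normalized to equal $1$ at $\lambda=0$. The density $P^2W$ satisfies (16) and (17) with $h=w=n^{-2}$. By Lemma 3, both errors are $O(k^{-2})$.

*The value $e=1$ occurs for every $r$.* Take $e_j>0$ with sum $1$ and $e_1+e_2\ge1/2$. Put $w_j=k^{-2(e_1+\dots+e_{j-1})}$ for $1\le j\le r+1$. Let $d_1=0,\ d_2=1,\ d_3,\dots,d_r$ be the points of $[0,1]$ where $T(t)=T_{r-1}(1-2t)$ has modulus $1$. Interpolation with alternating signs gives a polynomial $S$ of degree $r-1$, with all zeros in $(0,1)$, that has any prescribed positive values $|S(d_j)|$. At stage $i$, use the zeros of $S$ once and then run through the zeros of $T$ cyclically $2^i$ times.

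Near $d_j$, the function $-\log|T|$ has order $|t-d_j|$ for $j\le2$ and order $(t-d_j)^2$ for $j\ge3$. So $\nu_k$ has peaks of width $k^{-1}$ and $k^{-1/2}$ respectively, and exponentially small mass outside the sets $U_j$. The masses of the peaks have the orders of powers of $k$, with exponents set by the values $|S(d_j)|$. Choose these values so that $\nu_k(U_j)\asymp w_j$. Then $\int_{U_j}(t-d_j)^2d\nu_k=O(k^{-2})$ for every $j$.

The trial polynomial $\prod_{i\le j}(t-d_i)$ gives $N_j\le Cw_{j+1}$ for $j\le r$. For $j<r$, the polynomial $\pi_j$ has no zero within $2\delta$ of at least one of $d_1,\dots,d_{j+1}$, so $N_j\ge cw_{j+1}$. Hence $\beta_j=O(k^{-e_j})$. Finally, $N_j=o(w_i)$ for $i\le j$, which forces the zeros of $\pi_j$ to tend to $d_1,\dots,d_j$. Their sum is $a_1+\dots+a_j$, so $a_j\to d_j$. The hypotheses of Theorem 2 thus hold with $e=1$ along all indices.
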